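# Global Cooperative Source Seeking in Log-Concave Fields with Nearly Minimal Travel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how far $n$ vehicles must travel to approach the global maximum of a sum of $n$ unknown fields when each vehicle reads only one field. The fields are log-concave on the unit cube of $\mathbb R^m$, and a known, sufficiently large constant $L$ bounds their logarithms and the Lipschitz constants of these logarithms. The sum may have many peaks. For fixed $n\ge2$ and $m$, let $d=\min\{n-1,m\}$. The worst-case distance needed for relative accuracy $\varepsilon$ is $\varepsilon^{-\gamma}$ up to logarithmic factors, where $\gamma=d(m-1)/(2m)$ if $3d\le 2m$ and $\gamma=(d-1)/2$ otherwise. In particular, $\gamma=1/4$ for two fields in the plane. The upper bound is attained by a gradient-free waypoint controller that uses relative positions and messages on any fixed strongly connected graph. It is polylogarithmic in $L$ and holds under Gaussian noise on the logarithmic readings. The lower bound holds even for centralized randomized controllers. Computation is not charged.

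## 1 Introduction

This paper asks how much motion is needed to locate a source that is defined by several fields at once. The problem was posed by Li, You and Song (2020). One vehicle reads temperature, another reads gas concentration, and the team must gather where the sum of the fields is largest. They combined consensus with stochastic extremum seeking (Liu and Krstic, 2010) and proved convergence to a neighborhood of the source for concave quadratic fields. Their evidence for other fields is a simulation. We study the global problem for log-concave fields, which include Gaussian plumes and exponentially decaying signals.

The first difficulty is that the sum need not be unimodal. Even two Gaussian fields in the plane can produce three peaks (Ray and Lindsay, 2005), and the highest peak of a sum can be very narrow. A team that only climbs the sum may therefore stop at the wrong place.

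The second is that vehicles pay for distance. A vehicle can take many readings along its way, so the number of readings does not determine the cost of a mission. The cost depends on how the places that must be inspected lie in space.

We determine this cost, up to logarithmic factors, for every fixed number $n\ge2$ of fields and every fixed dimension $m$. The search region is a known cube, and a known constant $L$ controls the size and slope of the logarithm of each field. With $d=\min\{n-1,m\}$, about $N=\varepsilon^{-d/2}$ places must be inspected in the worst case. If $3d\le2m$, the fields can scatter these places throughout the cube, and a tour of length about $N^{1-1/m}$ is unavoidable. If $3d>2m$, convexity always lets the team line up its inspections, and length about $N^{1-1/d}$ is necessary and sufficient. Both upper bounds grow only polylogarithmically with $L$, so narrow peaks cost little.

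Global extremum seeking has been studied through large decaying dithers (Tan et al., 2009) and Lipschitz search (Khong et al., 2013), and distributed global optimization through annealing (Swenson et al., 2019). The recent scan-and-move method of Wang and Sitaldin (2026) assumes that the source is the only stationary point. Path lengths of gradient methods are analyzed by Gupta, Balakrishnan and Ramdas (2021). To our knowledge, matching travel bounds were not known for the present problem.

Several ingredients come from earlier work. Ray and Lindsay (2005) showed that the modes of a Gaussian mixture lie on a surface parametrized by weights. Searching over weights is standard in low-rank global optimization (Konno, Thach and Tuy, 1997; Mittal and Schulz, 2013), and the count $\varepsilon^{-(n-1)/2}$ is familiar from approximate convex Pareto sets (Diakonikolas and Yannakakis, 2008). Chen and Al Kontar (2024) visit batches of queries along short tours. Our lower bound hides a bump in the manner of Nemirovski and Yudin (1983), on a ridge modeled on the functions with many critical values of Whitney (1935) and Yomdin (1983). The contribution is the travel exponent, including its change of form at $3d=2m$.

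Section 2 states the problem and the main theorem. Section 3 presents the controller, its analysis and the lower bound. Section 4 gives examples, and Section 5 concludes. Two proofs are placed in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean norm and $\mathbb B$ its closed unit ball. Sums and differences of sets are Minkowski sums and differences. A set is $\delta$-separated if its points are more than $\delta$ apart. We write $a\lesssim b$ if $a\le Cb$, and $a=\tilde O(b)$ if $a\le Cb\ln^C(2L/\varepsilon)$. Unspecified constants depend only on $n$ and $m$.

## 2 Problem Formulation

### 2.1 The global cooperative source seeking problem

Let $\Omega=[0,1]^m$, and let $f_1,\dots,f_n$ be unknown positive fields on $\Omega$, where $n\ge2$. The source is a point
$$z^*\in\arg\max_{z\in\Omega}F(z),\qquad F=\sum_{i=1}^nf_i,\qquad F^*=F(z^*).$$

**Assumption 1.** Each $g_i=-\ln f_i$ is convex and $L$-Lipschitz on $\Omega$, and $|g_i|\le L$. The constant $L\ge1$ is known.

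**Example 1.** A Gaussian field $f_i(z)=a_i\exp(-(z-c_i)^\top H_i(z-c_i))$ with $a_i>0$ and $H_i\succeq0$ satisfies Assumption 1. A peak of unit height and width $r$, centered in $\Omega$, needs $L$ of order $r^{-2}$.

**Example 2.** The concave quadratic fields of Li, You and Song (2020) become positive on $\Omega$ after constants are added. This does not move the source, and positive concave functions are log-concave.

### 2.2 Networked multi-vehicle systems

The vehicles are labeled single integrators $\dot z_i=u_i$ with a common orientation. They know $n$ and start in $\Omega$, which is specified relative to the initial position of vehicle 1. A *reading* of vehicle $i$ is $\ln f_i(z_i)$ plus an independent $N(0,\nu^2)$ error, where $\nu\ge0$ is known. An edge $(i,j)$ of a fixed directed graph $\mathcal G$ lets vehicle $i$ measure $z_j-z_i$ and receive messages from vehicle $j$.

**Assumption 2.** The graph $\mathcal G$ is strongly connected.

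Thus any data can be relayed to all vehicles in $n-1$ rounds. After the initial relative positions are relayed, each vehicle tracks its coordinates in $\Omega$ from its own inputs. No absolute position is measured.

### 2.3 The objective and the main theorem

Let $0<\varepsilon\le1/2$. A controller is *admissible* if, for all fields satisfying Assumption 1 and all initial positions, it stops after finitely many readings and, with probability at least $2/3$, leaves all vehicles at a common point $\hat z$ with
$$F(\hat z)\ge(1-\varepsilon)F^*. \tag{1}$$
Its *travel* is the supremum of the path length over vehicles, fields, initial positions and random outcomes. Its number of readings is measured in the same worst-case sense. Computation is free. Let $T(\varepsilon)$ be the infimum of the travel over admissible controllers, and put
$$d=\min\{n-1,m\},\qquad q=m-d,\qquad
\gamma=\begin{cases}\dfrac{d(m-1)}{2m},&3d\le2m,\\[2mm] \dfrac{d-1}{2},&3d>2m.\end{cases} \tag{2}$$

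**Theorem 1.** *Under Assumptions 1 and 2, there are positive constants $L_0,\varepsilon_0,c,C$, depending only on $n$ and $m$, such that for all $L\ge L_0$, $\nu\ge0$ and $\varepsilon\le\varepsilon_0$,*
$$\frac{c\,\varepsilon^{-\gamma}}{\ln^C(1/\varepsilon)}\le T(\varepsilon)\le C\varepsilon^{-\gamma}\ln^C(2L/\varepsilon).$$
*The controller that gives the upper bound takes $\tilde O((1+\nu^2\varepsilon^{-2})\varepsilon^{-d/2})$ readings, which is also optimal up to logarithmic factors.*

The theorem follows from Propositions 2 and 3 below.

## 3 Cooperative Controller Design

We use three classical facts.

- **(F1)** A convex body $K\subset\mathbb R^m$ contains a translate of $(K-K)/(m+1)$. This follows from the inclusion $-K\subset mK$, valid when the centroid is at the origin (Schneider, 2014).
- **(F2)** An origin-symmetric convex body $D$ contains a centered ellipsoid $\mathcal E$, its John ellipsoid, with $D\subset\sqrt m\,\mathcal E$ (John, 1948).
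- **(F3)** Any $N$ points of $\Omega$ lie on a path of length $\lesssim N^{1-1/m}$ (Few, 1955).

### 3.1 The waypoint controller

A *weight* is a probability vector $w\in\mathbb R^n$. With $0\ln0=0$, define
$$\varphi_w(z)=\sum_iw_i\big(g_i(z)+\ln w_i\big),\qquad \psi_w=\varphi_w+\ln F^*.$$
Both functions are convex in $z$, and the team can evaluate $\varphi_w$ from its separate readings. Writing $\pi_i=f_i/F$, we have the Gibbs variational identity
$$\psi_w(z)=\ln\frac{F^*}{F(z)}+\sum_iw_i\ln\frac{w_i}{\pi_i(z)}. \tag{3}$$
Both terms on the right are nonnegative. Hence $\psi_w(z)\le\varepsilon$ implies that $z$ satisfies (1). Let $z_w$ minimize $\psi_w$ on $\Omega$, and set
$$V(w)=\psi_w(z_w),\qquad K_w(t)=\{z\in\Omega:\psi_w(z)\le t\},\qquad D_w(t)=K_w(t)-K_w(t).$$

We group the weights into boxes. Choose $I\subset\{1,\dots,n\}$ and, for each $i\in I$, an integer power $\omega_i$ of $2/3$ in $[\varepsilon/(128n),1]$. The corresponding *box* consists of the weights with support $I$ and $\omega_i\le w_i<3\omega_i/2$ for $i\in I$. We keep only the nonempty boxes, of which there are $\tilde O(1)$. Distances within a box are measured by
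$$\|w-w'\|_\omega^2=\sum_{i\in I}(w_i-w_i')^2/\omega_i.$$
Since $\sum_i\omega_i\le1$, each box has diameter at most $1/2$.

**Lemma 1.** *(a) If $V(w)\le t'\le t$ and $t>0$, then $\frac{t'-V(w)}{t}D_w(t)\subset D_w(t')$.*

*(b) If $w,w'$ lie in the same box, then $\psi_{w'}\le2\psi_w+2\|w-w'\|_\omega^2$ on $\Omega$.*

*Proof.* For (a), let $\lambda=(t'-V(w))/t$. By convexity, $(1-\lambda)z_w+\lambda K_w(t)\subset K_w(t')$.

For (b), the vector $w''=2w-w'$ is a weight with $w_i''\ge\omega_i/2$ on $I$. The second derivative of $x\ln x$ is $1/x$, so
$$\psi_{w'}+\psi_{w''}-2\psi_w\le2\|w-w'\|_\omega^2.$$
Now use $\psi_{w''}\ge0$. ∎

For each $s>0$, choose a maximal $s$-separated subset of every box, and let $X_s$ be their union. Put $\eta=10^{-4}/(m+1)$.

The controller runs in stages $s=s_0,s_0/2,\dots$, where $s_0$ is the smallest power of two with $s_0^2\ge2L+\ln n$. At stage $s$, every vehicle holds the same list of weights from $X_s$. Each listed $w$ has a search region $c_w+E_w$, where $E_w$ is an origin-symmetric convex body. Initially all of $X_{s_0}$ is listed, with $c_w=0$ and $E_w=[-1,1]^m$. A stage has four parts.

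1. **Targets.** For each listed $w$, consider the points $y$ with $y+\eta E_w\subset\Omega\cap(c_w+E_w)$. Choose a maximal family of them whose pairwise differences lie outside $\frac\eta2E_w$. The sets $y+\frac\eta2E_w$ from this family are the *targets* of $w$. By comparing volumes, there are at most $(8/\eta)^m$.

2. **Tour.** All vehicles follow one shortest path that meets every target, and stop at one point of each target. Let $Y_w$ be the set of stops for $w$. At each stop, vehicle $i$ estimates $g_i$ by averaging readings, and the estimates are relayed to the team. They give estimates $\hat\varphi_{w'}$ at the stops for every weight $w'$. We call the stage *accurate* if every estimate of a $g_i$ has error at most $s^2/8$.

3. **Comparison.** A *candidate* is a weight $w'\in X_{s/2}$ within distance $2s$ of a listed $w$ in the same box. Fix one such $w$ as its parent. Put $\hat V(w')=\min_{Y_w}\hat\varphi_{w'}$, and let $\beta$ be the least value of $\hat V$ over all candidates. If $2s^2\le\varepsilon$, all vehicles move to a common stop that attains $\beta$, and the controller ends.

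4. **Refinement.** Otherwise, list the candidates with $\hat V(w')\le\beta+3s^2/2$. For each of them set
$$Z=\{y\in Y_w:\hat\varphi_{w'}(y)\le\beta+21s^2\},\qquad E_{w'}=2\operatorname{conv}(Z-Z),$$
and choose $c_{w'}\in Z$.

The team is free to stop anywhere in a target. This freedom produces the shorter tours when $3d>2m$.

### 3.2 Convergence analysis

**Proposition 1.** *Let Assumptions 1 and 2 hold. If all stages before stage $s$ are accurate, then every weight listed at stage $s$ satisfies*
$$V(w)\le12s^2,\qquad K_w(80s^2)\subset c_w+E_w,\qquad E_w\subset3D_w(80s^2). \tag{4}$$
*If all stages are accurate, the final position satisfies (1).*

By (4), each search region has the shape of a sublevel set up to a fixed factor, however elongated that set is. This is why a bounded number of stops per weight is enough.

*Proof of Proposition 1.* We argue by induction, in three steps.

*Step 1: Reference weights.* Delete the entries of $\pi(z^*)$ below $\varepsilon/(64n)$ and normalize. The resulting weight $w^*$ lies in a box, and (3) gives
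$$\psi_{w^*}(z^*)\le-\ln(1-\varepsilon/64)\le\varepsilon/32.$$
For each $s$, choose $w_s\in X_s$ in this box within distance $s$ of $w^*$. Every stage has $s^2>\varepsilon/8$, so Lemma 1(b) gives
$$V(w_{s/2})\le\varepsilon/16+s^2/2\le s^2. \tag{5}$$
We add to the induction hypothesis that $w_s$ is listed at stage $s$. The hypothesis holds at $s_0$, because $\psi_w\le2L+\ln n\le s_0^2$ on all of $\Omega$.

*Step 2: Accuracy of the comparison.* Assume the hypothesis at an accurate stage $s$, and let $w'$ be a candidate with parent $w$. Lemma 1(b) gives $V(w')\le32s^2$ and
$$K_{w'}(36s^2)\subset K_w(80s^2)\subset K_{w'}(168s^2).$$
Let $V(w')+s^2/4\le t\le36s^2$. Lemma 1(a) and (4) give
$$D_{w'}(t)\supset\tfrac1{672}D_{w'}(168s^2)\supset\tfrac1{2016}E_w.$$
By (F1), there is a point $o$, depending on $t$, such that
$$o+4\eta E_w\subset K_{w'}(t)\subset\Omega\cap(c_w+E_w). \tag{6}$$

By the maximality in part 1, every translate of $\eta E_w$ inside $\Omega\cap(c_w+E_w)$ contains a target, and hence a point of $Y_w$. Taking $t=V(w')+s^2/4$ in (6), we obtain
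$$V(w')-s^2/8\le\hat V(w')+\ln F^*\le V(w')+3s^2/8. \tag{7}$$
The weight $w_{s/2}$ is within $3s/2$ of $w_s$, so it is a candidate. Thus (5) and (7) imply
$$-s^2/8\le\beta+\ln F^*\le\hat V(w_{s/2})+\ln F^*\le11s^2/8. \tag{8}$$

If this is the last stage, the pair $(w',\hat z)$ attaining $\beta$ has $\psi_{w'}(\hat z)\le3s^2/2\le\varepsilon$, which proves (1). Otherwise, (8) shows that $w_{s/2}$ is listed next. By (7) and (8), every newly listed $w'$ has $V(w')\le3s^2=12(s/2)^2$.

*Step 3: The new search regions.* Fix a newly listed $w'$ and put $K=K_{w'}(20s^2)=K_{w'}(80(s/2)^2)$. By (8),
$$Y_w\cap K\subset Z\subset K_{w'}(23s^2).$$
Lemma 1(a) then gives $E_{w'}\subset2D_{w'}(23s^2)\subset3D_{w'}(20s^2)$.

It remains to show that $K\subset c_{w'}+E_{w'}$. Take $o$ from (6) with $t=20s^2$. For $z\in K$, put $x=(z+o)/2$. Then $x+2\eta E_w\subset K$ by convexity. Given a vector $a$, let $e$ maximize $a^\top e$ on $\eta E_w$. The set $x+e+\eta E_w$ lies in $K$, so it contains a point $y\in Z$. By symmetry of $E_w$, this point satisfies $a^\top y\ge a^\top x$.

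Since $a$ is arbitrary, $x\in\operatorname{conv}Z$. The choice $z=o$ gives $o\in\operatorname{conv}Z$ as well. Therefore
$$z-c_{w'}=(x-o)+(x-c_{w'})\in E_{w'}.$$
This completes the induction. ∎

### 3.3 Travel analysis

The next lemma shows that there are few nearly optimal weights. It also shows that, on average, their sublevel sets are thin in $d$ directions.

**Lemma 2.** *Let $0<\delta\le1$, and let $X$ be a $\delta$-separated subset of one box with $V(w)\le12\delta^2$ for all $w\in X$. Let $a_1(w)\ge\dots\ge a_m(w)$ be the semi-axes of the John ellipsoid of $D_w(168\delta^2)$. Then*
$$|X|\le\sum_{w\in X}\ \prod_{l=q+1}^m\Big(1+\frac{a_l(w)}\delta\Big)\lesssim\delta^{-d}\ln^d(2/\delta).$$

The proof is in Appendix A.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $0<\alpha\le1/3$. The controller can be run so that (1) holds with probability at least $1-\alpha$, its travel is $\tilde O(\varepsilon^{-\gamma})$, and it takes $\tilde O\big((1+\nu^2\varepsilon^{-2}\ln(1/\alpha))\varepsilon^{-d/2}\big)$ readings.*

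The noise level does not enter the travel bound, because readings are repeated at rest.

*Proof of Proposition 2.* There are $\tilde O(1)$ stages. In Steps 1–3 we fix a stage $s$ and assume that the earlier stages are accurate.

*Step 1: A bound for all $n$ and $m$.* If $s\ge1$, each box has at most one listed weight, so the stage costs $\tilde O(1)$. If $s<1$, then (4) and Lemma 2 show that there are $\tilde O(s^{-d})$ targets. By (F3), the tour has length $\tilde O(s^{-d(m-1)/m})$. Reaching its start costs at most $\sqrt m$. Since $s^2>\varepsilon/8$, this proves the travel bound when $3d\le2m$.

*Step 2: Common displacements.* Now let $3d>2m$, which means $d\ge2q+1$. Let $s=2^{-J}<1$ and fix a box. It suffices to show that some tree of length $\tilde O(s^{1-d})$ meets all targets of this box. Indeed, the trees of the different boxes can be joined and traversed twice, and the controller chooses a shortest tour.

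Put $\delta_j=2^js$. Let $X^0$ be the listed weights of the box. For $1\le j\le J$, let $X^j$ be a maximal $\delta_j$-separated subset of $X^{j-1}$, and assign each point of $X^{j-1}$ to a point of $X^j$ within distance $\delta_j$. Each $w\in X^0$ then has an ancestor $v\in X^j$ within distance $2\delta_j$. By Lemma 1(b),
$$K_w(80s^2)\subset K_v(168\delta_j^2)\subset K_w(344\delta_j^2).$$

Write $D^{j,v}=D_v(168\delta_j^2)$. From (4) we have $c_w+E_w\subset z_w+6D_w(80s^2)$ and $D_w(80s^2)\subset2E_w$. Together with the last display and Lemma 1(a), these give
$$c_w+E_w\subset z_v+7D^{j,v},\qquad D^{j,v}\subset11(\delta_j/s)^2E_w. \tag{9}$$
Set $\lambda_j=\eta(s/\delta_j)^2/(22J)$. Then $\lambda_jD^{j,v}\subset\frac{\eta}{2J}E_w$ for every descendant $w$ of $v$. Consequently, the center of a target may be moved by one vector of $\lambda_jD^{j,v}$ for each $j$, and it stays in its target throughout.

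*Step 3: Merging trees.* Begin with one tree for each target, consisting of its center as the root. In round $j=1,\dots,J$, treat each $v\in X^j$ as follows. Among the trees belonging to descendants of $v$, choose a maximal family of roots whose pairwise differences lie outside
$$B=\lambda_jD^{j,v}+\delta_j\mathbb B.$$
Every other root differs from a chosen root by an element of $B$. Translate its whole tree by a vector of $\lambda_jD^{j,v}$ so that it comes within $\delta_j$ of that chosen root, and join the two roots. The chosen root remains the root. Translation preserves the lengths of earlier edges, and all vertices stay in their targets by Step 2.

Let $M_j$ be the number of trees after round $j$. Use the axes of the John ellipsoid of $D^{j,v}$, with semi-axes $a_l$. By (9) and (F2), the chosen roots lie in a rectangular block with half-sides $7\sqrt m\,a_l$. The set $B$ contains the centered block with half-sides $(\lambda_ja_l+\delta_j)/\sqrt m$. The number of chosen roots for $v$ is therefore at most
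$$\prod_{l=1}^m\Big(1+\frac{14m\,a_l}{\lambda_ja_l+\delta_j}\Big)\lesssim\lambda_j^{-q}\prod_{l=q+1}^m\Big(1+\frac{a_l}{\delta_j}\Big).$$
Lemma 2, applied to $X^j$, gives $M_j=\tilde O\big((\delta_j/s)^{2q}\delta_j^{-d}\big)$. By Step 1, this also holds for $j=0$.

After round $J$, join the remaining roots directly. The total length is at most
$$\sum_{j=1}^J\delta_jM_{j-1}+\sqrt m\,M_J=\tilde O\Big(s^{1-d}\sum_{j=0}^J2^{j(2q+1-d)}\Big)=\tilde O(s^{1-d}),$$
where the last step uses $d\ge2q+1$. This proves the travel bound when $3d>2m$.

*Step 4: Noise.* As long as the stages are accurate, the total number of stops is at most a number $\bar N=\tilde O(\varepsilon^{-d/2})$ known in advance. At each stop of stage $s$, average $1+\lceil128\nu^2s^{-4}\ln(2n\bar N/\alpha)\rceil$ readings. Given the past, each estimate then has error above $s^2/8$ with probability at most $\alpha/(n\bar N)$. A union bound over the first $\bar N$ stops shows that all stages are accurate with probability at least $1-\alpha$.

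Let the controller abort if an operation is undefined or a bound above would be exceeded. The bounds then hold for every outcome, and no abort occurs when all stages are accurate. ∎

### 3.4 Optimality

**Proposition 3.** *There are $L_0,\varepsilon_0>0$ such that the following holds for $L\ge L_0$ and $\varepsilon\le\varepsilon_0$. Every admissible controller, even a randomized one that knows all positions and readings, has travel $\gtrsim\varepsilon^{-(d-1)/2}$ and takes $\gtrsim(1+\nu^2\varepsilon^{-2})\varepsilon^{-d/2}$ readings. If $3d\le2m$, its travel is also*
$$\gtrsim\big(\varepsilon\ln^3(1/\varepsilon)\big)^{-d(m-1)/(2m)}.$$

The proof is in Appendix B. Informally, the hard fields have a $d$-dimensional ridge with many small flat terraces, any one of which may carry the highest peak. Terraces at distance $r$ in the ridge coordinates are offset by a fixed multiple of $r^2$ at most in the other $q$ coordinates. Distinct offsets of this kind form a set of dimension $d/2$, and there is room for such a set when $d/2\le q$. This is the condition $3d\le2m$.

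## 4 Illustrative Examples

### 4.1 Exponents in low dimensions

Formula (2) gives the following values of $\gamma$.

| | $n=2$ | $n=3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|---|
| $m=2$ | $1/4$ | $1/2$ | $1/2$ | $1/2$ |
| $m=3$ | $1/3$ | $2/3$ | $1$ | $1$ |
| $m=4$ | $3/8$ | $3/4$ | $1$ | $3/2$ |

Two fields in the plane need distance about $\varepsilon^{-1/4}$, and additional fields never raise the exponent above $1/2$. The case $n=m=4$ is the first in which the freedom inside the targets improves the exponent. There, (F3) alone gives $9/8$, while the true exponent is $1$.

### 4.2 The effect of separate sensors

Take $n=2$, $m\ge2$ and $\varepsilon=1/2$. By Proposition 2, travel polylogarithmic in $L$ is enough. Suppose instead that both vehicles read only $\ln F$, without noise. We show that travel $\gtrsim(L/\ln L)^{m-1}$ is then necessary for large $L$.

Put $\ell=L/(2\sqrt m)$, $\rho=6\ell^{-1}\ln\ell$ and $F_0(z)=2-\|z\|^2/m$. Let $\zeta$ be a fixed smooth function with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. For $y\in\Omega$, define
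$$f_2(z)=4e^{-\ell\|z-y\|},\qquad f_1(z)=F_0(z)-\zeta(\|z-y\|/\rho)f_2(z).$$
The subtracted term and its first two derivatives are $\lesssim1/\ell$. For large $L$, the field $f_1$ is therefore concave with values in $[1/2,2]$, and Assumption 1 holds.

Outside the open ball of radius $\rho$ about $y$ we have $F=F_0\le2$, while $F(y)\ge5$. Let $y$ range over the centers of the grid cubes of side $2\rho$ in $\Omega$, and use $f_1=f_2=F_0/2$ as the reference instance. The travel bound (B.1) in Appendix B then gives travel $\gtrsim\rho^{1-m}$. Reading the fields separately thus replaces a sweep of the whole region by a polylogarithmic search.

## 5 Conclusion

We have determined the worst-case travel for global cooperative source seeking in log-concave fields, up to logarithmic factors, for all fixed $n\ge2$ and $m$. One controller is nearly optimal in both travel and readings. Its constants and logarithmic powers grow with $n$ and $m$, it relies on exact integration of the inputs, and we have not bounded its computation. The hard fields are Lipschitz but not smooth, so narrower classes of fields may allow shorter tours.

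## Appendix A. Proof of Lemma 2

The first inequality is immediate. For the second, all indices $i$ below belong to the support $I$ of the box.

*Step 1: Two estimates.* Let $w\in X$ and $z\in K_w(168\delta^2)$, and put $x_i=\ln(\pi_i(z)/w_i)$. The second term of (3) equals
$$\sum_{i\in I}w_i(e^{x_i}-1-x_i)+1-\sum_{i\in I}\pi_i(z).$$
Since $e^x-1-x\ge\frac13\min\{x^2,|x|\}$, we get $|x_i|\lesssim\delta/\sqrt{\omega_i}$ whenever $\sqrt{\omega_i}\ge\delta$. The first term of (3) is at most $168\delta^2$. Hence
$$\sqrt{\omega_i}\,\big|g_i(z)+\ln(w_iF^*)\big|\lesssim\delta\qquad\text{if }\sqrt{\omega_i}\ge\delta. \tag{A.1}$$

Extend each $g_i$ to a Lipschitz convex function on $\mathbb R^m$. By optimality of $z_w$, there are subgradients $p_i\in\partial g_i(z_w)$ such that $\bar p=\sum_iw_ip_i$ satisfies $\bar p^\top(z-z_w)\ge0$ on $\Omega$. For any $z\in\Omega$,
$$\psi_w(z)-V(w)=\bar p^\top(z-z_w)+\sum_iw_i\big(g_i(z)-g_i(z_w)-p_i^\top(z-z_w)\big).$$
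Every term on the right is nonnegative. It follows that
$$\big|g_i(z)-g_i(z_w)-(p_i-\bar p)^\top(z-z_w)\big|\le\psi_w(z)/\omega_i. \tag{A.2}$$

Let $P_w(t)$ be the $n\times m$ matrix whose row $i$ is $\sqrt{\omega_i}(p_i-\bar p)^\top$ if $i\in I$ and $\sqrt{\omega_i}\ge t$, and whose other rows vanish. Its rank is at most $d$, because $\sum_iw_i(p_i-\bar p)=0$. Let $\sigma_1(w)\ge\dots\ge\sigma_d(w)$ be the $d$ largest singular values of $P_w(\delta)$, and let $\bar\sigma_j(w)$ be the point of $[\delta,1]$ nearest to $\sigma_j(w)$.

*Step 2: Large singular values force thin sets.* By (A.1) and (A.2), $\|P_w(\delta)y\|\lesssim\delta$ for all $y\in D_w(168\delta^2)$. The span of the first $j$ right singular vectors meets the span of the $m-j+1$ longest John axes in a nonzero vector. Thus $a_{m-j+1}(w)\sigma_j(w)\lesssim\delta$. All semi-axes are at most $\sqrt m$, so
$$\prod_{l=q+1}^m\Big(1+\frac{a_l(w)}\delta\Big)\lesssim\prod_{j=1}^d\frac1{\bar\sigma_j(w)}. \tag{A.3}$$

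*Step 3: Linearization between weights.* Define $\xi(w)\in\mathbb R^n$ by $\xi_i(w)=\sqrt{\omega_i}\ln w_i$ on $I$, with zeros elsewhere. For distinct $w,w'\in X$, put $\Delta=\xi(w)-\xi(w')$ and $\rho=\|\Delta\|$. Then
$$\tfrac23\|w-w'\|_\omega\le\rho\le\|w-w'\|_\omega.$$
In particular $\rho\ge2\delta/3$, and Lemma 1(b) gives $\psi_w(z_{w'})\lesssim\rho^2$. Apply (A.1) to $(w,z_w)$ and $(w',z_{w'})$, and then (A.2) with $z=z_{w'}$. This yields
$$\big|\Delta_i-\sqrt{\omega_i}(p_i-\bar p)^\top(z_{w'}-z_w)\big|\lesssim\delta+\rho^2/\sqrt{\omega_i}\qquad\text{if }\sqrt{\omega_i}\ge\delta. \tag{A.4}$$

Let $\theta\in(0,1)$ be a small constant, fixed in Step 4. If $\delta\ge\theta$, then $|X|\lesssim1$ and the lemma is immediate. Assume $\delta<\theta$. Let
$$1=t_0>t_1>\dots>t_r=\delta/\theta$$
consist of these two endpoints and the numbers $\theta\sqrt{\omega_i}$ strictly between them. Thus $r\le n+1$. For $1\le k\le r$, put $P_w^k=P_w(t_{k-1}/\theta)$. This matrix is obtained from $P_w(\delta)$ by replacing rows with zeros, so its singular values are no larger. Fix an orthonormal basis $e^k_1(w),\dots,e^k_n(w)$ of its left singular vectors, ordered by decreasing singular value.

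Partition $X$ into classes so that any two members $w,w'$ of a class satisfy, for all applicable $i,j,k$,
$$\bar\sigma_j(w)\le2\bar\sigma_j(w'),\qquad|\ln w_i-\ln w_i'|\le\theta^2,\qquad\|e_j^k(w)-e_j^k(w')\|\le\theta.$$
This needs $\lesssim\ln^d(2/\delta)$ classes.

Suppose that $w,w'$ are in one class and $t_k<\rho\le t_{k-1}$. Each $i$ falls in one of two cases.

- If $\theta\sqrt{\omega_i}\ge t_{k-1}$, the right side of (A.4) is at most $2\theta\rho$.
- If $\theta\sqrt{\omega_i}\le t_k$, row $i$ of $P_w^k$ vanishes and $|\Delta_i|\le\theta^2\sqrt{\omega_i}\le\theta\rho$.

Therefore, with a constant $C$ independent of $\theta$,
$$\|\Delta-P_w^k(z_{w'}-z_w)\|\le C\theta\rho. \tag{A.5}$$

*Step 4: Small singular values force few weights.* Fix $\theta$ with $(C+1)\theta\le1/(2\sqrt n)$. Fix a class, and let $e_j^k$ and $\bar\sigma_j$ be the data of one reference member.

For a pair as in (A.5), choose $j$ with $|\Delta^\top e_j^k|\ge\rho/\sqrt n$. Then
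$$\big|e_j^k(w)^\top P_w^k(z_{w'}-z_w)\big|\ge\rho/(2\sqrt n).$$
Since $\|z_{w'}-z_w\|\le\sqrt m$, this forces $j\le d$ and $\rho\le2\sqrt{mn}\,\sigma_j(w)$. Also $\rho\le t_{k-1}\le1$. So every such pair has an index $j\le d$ with
$$t_k/\sqrt n<|\Delta^\top e_j^k|\lesssim\min\{\bar\sigma_j,t_{k-1}\}. \tag{A.6}$$

Label each member $w$ by the $d$ residues
$$\big\lfloor\sqrt n\,\xi(w)^\top e_j^k/t_k\big\rfloor\bmod N_j,\qquad j=1,\dots,d,$$
where $N_j=\lceil C'(1+\min\{\bar\sigma_j,t_{k-1}\}/t_k)\rceil$. If $C'$ is large enough, (A.6) shows that two members at $\xi$-distance in $(t_k,t_{k-1}]$ have different labels. Hence any subset of the class with $\xi$-diameter at most $t_{k-1}$ splits into at most $\prod_jN_j$ subsets with $\xi$-diameter at most $t_k$.

Apply this for $k=1,\dots,r$. The whole class has diameter at most $t_0$, and a subset of diameter at most $t_r=\delta/\theta$ has $\lesssim1$ members. For $\sigma\in[\delta,1]$, telescoping gives
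$$\prod_{k=1}^r\Big(1+\frac{\min\{\sigma,t_{k-1}\}}{t_k}\Big)\le2^r\max\{1,\sigma/t_r\}\lesssim\sigma/\delta.$$
The class therefore has $\lesssim\delta^{-d}\prod_j\bar\sigma_j$ members. By (A.3), it contributes $\lesssim\delta^{-d}$ to the sum. Adding over the classes proves the lemma. ∎

## Appendix B. Proof of Proposition 3

*Step 1: Hidden cells.* Consider a reference instance $0$, instances $1,\dots,N$ and disjoint cells $C_1,\dots,C_N$. Suppose that instance $k$ has the same readings as instance $0$ outside $C_k$, and that success in instance $k$ requires ending in $C_k$.

Run the controller on instances $0$ and $k$ with the same random choices and noise. The runs agree until a reading is taken in $C_k$. Thus, with probability at least $2/3$, the run on instance $0$ either takes a reading in $C_k$ or ends with vehicle 1 there. Summing over $k$, some outcome of this run does so for at least $2N/3$ cells.

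Suppose that the cells lie in distinct open grid cubes of side $\delta$, either in $\mathbb R^m$ or after a coordinate projection. A path of length at most $\delta$ meets at most $2^m$ such cubes. If the controller has travel $T$ and takes at most $Q$ readings in total, then
$$n2^m(1+T/\delta)\ge2N/3,\qquad Q+1\ge2N/3. \tag{B.1}$$

Suppose further that $\nu>0$ and that the mean readings in instances $0$ and $k$ differ by at most $b$. Let $Q_k$ be the expected number of readings in $C_k$ under instance $0$. The relative entropy of the run under instance $0$ with respect to the run under instance $k$ is at most $b^2Q_k/(2\nu^2)$. Pinsker's inequality and averaging over $k$ give $2/3\le1/N+\frac b{2\nu}\sqrt{Q/N}$. Hence, for $N\ge6$,
$$Q\ge N\nu^2/b^2. \tag{B.2}$$

*Step 2: Prescribing the sum.* Write $z=(x,y)\in[0,1]^d\times[0,1]^q$. Put $x_0=0$ and
$$h_i(x)=e^{x_i}\Big/\sum_{j=0}^de^{x_j},\qquad0\le i\le d.$$
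For $v\in\mathbb R^d$ and $v_0=0$,
$$-v^\top\nabla^2(\ln h_i)\,v=\tfrac12\sum_{j,l=0}^dh_jh_l(v_j-v_l)^2\ge\mu\|v\|^2,\qquad\mu=(1+de)^{-2}.$$

Call a function $G$ *allowed* if $|G|\le1$, $G$ is $1$-Lipschitz, and $G-\mu\|x\|^2/2$ is concave on $\Omega$. The minimum of two allowed functions is allowed. Given an allowed $G$, set
$$f_i=h_ie^G\quad(1\le i\le d),\qquad f_i=\frac{h_0e^G}{n-d}\quad(d<i\le n).$$
These fields satisfy Assumption 1 for $L\ge L_0(n,m)$, and their sum is $F=e^G$.

Put $b=2\varepsilon$, so that $(1-\varepsilon)e^b>1$. For a center $x^k$ and $0<s\le1$, define
$$B_k(x)=b\big(1-\|x-x^k\|_\infty/s\big)_+^2.$$
This is the minimum of the $2d$ functions $b(1\pm(x_a-x_a^k)/s)_+^2$, whose gradients are $2b/s^2$-Lipschitz. Its own Lipschitz constant is at most $2b/s$. Hence $B_k$ is allowed if $2b/s^2\le\mu$.

*Step 3: A flat ridge.* Take $s=\sqrt{2b/\mu}$, and let $x^k$ range over the centers of the grid cubes of side $2s$ in $[0,1]^d$. There are $N\gtrsim\varepsilon^{-d/2}$ of them. Use $G_0=0$ and $G_k=B_k$, with cells $C_k=\{z:\|x-x^k\|_\infty<s\}$. For small $\varepsilon$, (B.1) with $\delta=2s$ and (B.2) give the first two claims.

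*Step 4: A ridge that fills the cube.* Now suppose $3d\le2m$, that is, $d\le2q$. For an integer $J\ge1$, put
$$R=mJ,\qquad\delta=2^{-dJ},\qquad s=2^{-R}/4,\qquad\kappa=1/(16R).$$
Choose a smooth $2$-periodic function $\chi$ with values in $[0,1]$ that equals $0$ on $[\kappa,1-\kappa]$ and $1$ on $[1+\kappa,2-\kappa]$, with $|\chi'|+|\chi''|\lesssim R^2$. Then $\chi(2^rt)$ is the $r$th binary digit of $t$ whenever $\operatorname{dist}(2^rt,\mathbb Z)\ge\kappa$. Define $\Phi:[0,1]^d\to[0,1]^q$ by
$$\Phi_l(x)=\frac\delta2+\sum_{j=1}^J\sum_{a=1}^d2^{-d(j-1)-a}\,\chi\big(2^{dJ+q(j-1)+l}x_a\big).$$
Away from the transitions of $\chi$, this map copies digits $dJ+1,\dots,R$ of the $d$ coordinates of $x$, each once, to the first $dJ$ digits of the $q$ coordinates of $y$. Since $2q\ge d$,
$$\|\nabla\Phi_l\|+\|\nabla^2\Phi_l\|\lesssim R^24^{dJ}\sum_{j=1}^J2^{(2q-d)j}\lesssim R^3\delta\,4^R. \tag{B.3}$$

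Call the midpoint $t$ of a dyadic interval of length $2^{-R}$ *good* if $\operatorname{dist}(2^rt,\mathbb Z)\ge2\kappa$ for $1\le r\le R$. For fixed $r$, the fractional parts of $2^rt$ are equally distributed over the numbers $(i+\frac12)2^{r-R}$ in $(0,1)$. At most a fraction $8\kappa$ of them violate the condition. Thus at least half of the midpoints are good.

Let $x^1,\dots,x^N$ be the points all of whose coordinates are good midpoints, so that $N\ge2^{d(R-1)}$. Every midpoint $t$ satisfies $\operatorname{dist}(2^rt,\mathbb Z)\ge2\cdot2^rs$. Moving it by less than $s$ therefore reduces this distance by at most half. It follows that $\Phi$ is constant on $\|x-x^k\|_\infty<s$ and copies the digits exactly there. The cell
$$C_k=\{(x,y):\|x-x^k\|_\infty<s,\ \|y-\Phi(x^k)\|_\infty<\delta/2\}$$
lies in an open grid cube of side $\delta$ in $\mathbb R^m$. That cube determines the first $R$ digits of each coordinate of $x^k$. So different cells lie in different cubes.

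Define
$$U(x,y)=b\Big(1-\frac2\delta\|y-\Phi(x)\|_\infty\Big),\qquad G_0=\min\{0,U\},\qquad G_k=\min\{B_k,U\}.$$
The function $U$ is the minimum of the $2q$ smooth functions $b\big(1\pm\frac2\delta(y_l-\Phi_l(x))\big)$. By (B.3), there is a constant $c_0>0$ such that $U$ and every $B_k$ are allowed whenever
$$b\le c_0R^{-3}4^{-R}. \tag{B.4}$$
In that case all the $G_k$ are allowed. The function $G_k$ differs from $G_0$ only where both $B_k$ and $U$ are positive, which is the set $C_k$. It equals $b$ at $(x^k,\Phi(x^k))$ and is nonpositive outside $C_k$. Step 1 therefore applies.

Choose the largest $J$ satisfying (B.4). For small $\varepsilon$, this gives $2^R\gtrsim(\varepsilon\ln^3(1/\varepsilon))^{-1/2}$. By (B.1),
$$T\gtrsim N\delta\gtrsim2^{dR(m-1)/m}\gtrsim\big(\varepsilon\ln^3(1/\varepsilon)\big)^{-d(m-1)/(2m)}.$$
This proves the last claim. ∎
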